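# A Short Proof of the Contraction Bound for Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Asoodeh showed that the hypercontractivity coefficient between the input and output of an ε-locally differentially private (LDP) mechanism is at most $\left(\frac{e^\varepsilon-1}{e^\varepsilon+1}\right)^2$, and deduced a limit on private distribution simulation. We give a short, self-contained proof of this bound, with the same sharp constant and for arbitrary measurable alphabets. The privacy constraint forces $|\mathbb E[Z|Y]|\le \frac{e^\varepsilon-1}{e^\varepsilon+1}\,\mathbb E[\,|Z|\mid Y]$ whenever $Z$ is an integrable mean-zero function of the input and $Y$ is the output. The Cauchy–Schwarz inequality and Taylor's formula then complete the proof. No reduction to binary inputs is needed, and no extremal problem has to be solved.**

## I. Introduction

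Local differential privacy [1, 2] protects individuals by randomizing each record before it is collected. A mechanism is ε-LDP if changing its input changes the probability of any output event by a factor of at most $e^\varepsilon$. Many limits on private inference come from bounding how much information survives this randomization.

One such limit concerns distribution simulation [3]. Alice holds i.i.d. samples, Bob holds their privatized versions, and without communicating they try to produce a pair with a prescribed law $P_{UV}$. Asoodeh [4] showed that they must fail if the hypercontractivity coefficient of $P_{UV}$ exceeds $\Upsilon_\varepsilon^2$, where
$$\Upsilon_\varepsilon:=\frac{e^\varepsilon-1}{e^\varepsilon+1}.$$
The underlying theorem [4, Theorem 1] amounts to the inequality
$$D(Q\mathsf K\|P\mathsf K)\le\Upsilon_\varepsilon^2\,D(Q\|P) \tag{1}$$
for every ε-LDP mechanism $\mathsf K$ and all input laws with $D(Q\|P)<\infty$. Asoodeh and Zhang [5] also establish it for other divergences, including $\chi^2$ and squared Hellinger.

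The proofs of (1) known to us rely on the theorem of Ordentlich and Polyanskiy [6] that contraction coefficients are determined by binary-input subchannels. They then treat the binary case in one of three ways.

- The argument in [4] bounds the coefficient in terms of the Hellinger distance between two rows of $\mathsf K$, and then bounds that distance under the privacy constraint.
- Ghazi and Issa [7, Theorem 5] simplify and refine the argument of [5], starting from the binary-input analysis of Polyanskiy and Wu [8].
- One can use the fact that a binary-input ε-LDP mechanism is a degraded randomized response [9], together with the contraction coefficient of the binary symmetric channel [10]. On finite alphabets, randomized response is now known to be extremal at every Rényi order [11, Theorem 14].

Each route needs an extreme-point argument, a formula or estimate for the coefficient of a binary-input channel, and an extremal result about private mechanisms. Our proof needs none of these. It rests on the inequality
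$$|\mathbb E[Z|Y]|\le\Upsilon_\varepsilon\,\mathbb E[\,|Z|\mid Y]$$
for integrable mean-zero functions $Z$ of the input, which is little more than a rearrangement of the definition of privacy. Squaring it produces the constant $\Upsilon_\varepsilon^2$, and Cauchy–Schwarz and Taylor's formula turn it into (1). We do not recover the refinement in [7] or the Rényi bounds in [11].

The ingredients have precedents. Duchi, Jordan, and Wainwright [12] split a mean-zero function into its positive and negative parts to exploit privacy, and Barnes, Chen, and Özgür [13] do the same for score functions. Their estimates compare $|\mathbb E[Z|Y]|$ with the *unconditional* mean $\mathbb E|Z|$, at the cost of a factor of order $e^\varepsilon-1$. Our observation is that keeping the *conditional* mean gives the sharp constant. The resulting quadratic estimate is an instance of Wielandt's inequality (Remark 1). Passing from $\chi^2$-type quantities to KL divergence by integration is a standard device [14, 8, 15]. None of these results is assumed below.

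For completeness, we include the standard deduction of the simulation result, for standard Borel alphabets. Section IV shows that the guessing and estimation bounds of [4] also follow directly from the inequality above.

**Notation.** Alphabets are arbitrary measurable spaces unless stated otherwise, and $\mathcal P(\mathcal X)$ is the set of probability measures on $\mathcal X$. A mechanism is a Markov kernel $\mathsf K$ from $\mathcal X$ to $\mathcal Y$. An input law $P$ induces the joint law $P\otimes\mathsf K$ and the output law $P\mathsf K$. We write $z_\pm=\max\{\pm z,0\}$. Logarithms are natural, and $0\log0=0$.

## II. Preliminaries and Problem Formulation

### A. KL Divergence

For $z\ge-1$, let
$$\phi(z):=(1+z)\log(1+z)-z=\int_0^1\frac{z^2}{1+tz}\,(1-t)\,\mathrm dt. \tag{2}$$
For $z>-1$ the equality is Taylor's formula, since $\phi(0)=\phi'(0)=0$ and $\phi''(z)=1/(1+z)$. For $z=-1$ both sides equal $1$. The KL divergence is
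$$D(Q\|P)=\mathbb E_P\Big[\phi\Big(\frac{\mathrm dQ}{\mathrm dP}-1\Big)\Big] \tag{3}$$
if $Q\ll P$, and is $+\infty$ otherwise. This agrees with the usual definition because the linear term of $\phi$ has mean zero.

### B. Local Differential Privacy

**Definition 1** ([1, 2]). *For $0\le\varepsilon<\infty$, a mechanism $\mathsf K$ is ε-LDP if $\mathsf K(A|x)\le e^\varepsilon\mathsf K(A|x')$ for all inputs $x,x'$ and all measurable $A\subseteq\mathcal Y$.*

### C. Problem Formulation

**Definition 2** ([3]). *Let $(X_i,Y_i)$ be i.i.d. with law $P_{XY}$. We say that $P_{XY}$ simulates $P_{UV}$ if there are Markov chains $U_n-X^n-Y^n-V_n$ such that $P_{U_nV_n}\to P_{UV}$ in total variation.*

The question in [4] is which targets can be simulated when $P_{XY}=P\otimes\mathsf K$ and $\mathsf K$ is ε-LDP.

## III. Main Results

**Definition 3** ([10]). *The hypercontractivity coefficient of $(X,Y)\sim P\otimes\mathsf K$ is*
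$$s(X;Y):=\sup_{Q:\;0<D(Q\|P)<\infty}\frac{D(Q\mathsf K\|P\mathsf K)}{D(Q\|P)},$$
*where an empty supremum is zero.*

**Theorem 1** ([4, Theorem 1]). *Let $\mathsf K$ be ε-LDP. For all $P,Q\in\mathcal P(\mathcal X)$ with $D(Q\|P)<\infty$,*
$$D(Q\mathsf K\|P\mathsf K)\le\Upsilon_\varepsilon^2\,D(Q\|P).$$
*In particular, $s(X;Y)\le\Upsilon_\varepsilon^2$ for every input law.*

Since both laws are arbitrary, the theorem also covers the variant in [4, Definition 3], where the supremum runs over the second argument of the divergence. Privacy enters the proof only through the following lemma.

**Lemma 1.** *Let $(X,Y)\sim P\otimes\mathsf K$, where $\mathsf K$ is ε-LDP. If $Z$ is an integrable function of $X$ with $\mathbb EZ=0$, then almost surely*
$$|\mathbb E[Z|Y]|\le\Upsilon_\varepsilon\,\mathbb E[\,|Z|\mid Y].$$

*Proof.* Let $m=\mathbb EZ_+=\mathbb EZ_-$. For a measurable $A\subseteq\mathcal Y$, put $k=\inf_x\mathsf K(A|x)$. By privacy, both numbers
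$$\mathbb E[Z_\pm\mathbf 1_A(Y)]=\mathbb E[Z_\pm\mathsf K(A|X)]$$
lie in $[mk,\,e^\varepsilon mk]$, so each is at most $e^\varepsilon$ times the other. As $A$ is arbitrary, $a=\mathbb E[Z_+|Y]$ and $b=\mathbb E[Z_-|Y]$ satisfy $a\le e^\varepsilon b$ and $b\le e^\varepsilon a$ almost surely. These two inequalities rearrange to $|a-b|\le\Upsilon_\varepsilon(a+b)$. ∎

*Proof of Theorem 1.* Let $(X,Y)\sim P\otimes\mathsf K$, and set
$$Z=\frac{\mathrm dQ}{\mathrm dP}(X)-1,\qquad W=\mathbb E[Z|Y]=\frac{\mathrm d(Q\mathsf K)}{\mathrm d(P\mathsf K)}(Y)-1.$$
The last equality holds because $\mathbb E[(1+Z)\mathbf 1_A(Y)]=Q\mathsf K(A)$ for every measurable $A$. For $0\le t<1$, both $1+tZ$ and $1+tW=\mathbb E[1+tZ|Y]$ are positive. Lemma 1 and the conditional Cauchy–Schwarz inequality give
$$W^2\le\Upsilon_\varepsilon^2\,\big(\mathbb E[\,|Z|\mid Y]\big)^2\le\Upsilon_\varepsilon^2\,\mathbb E\Big[\frac{Z^2}{1+tZ}\,\Big|\,Y\Big]\,(1+tW). \tag{4}$$
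Multiply by $(1-t)/(1+tW)$, take expectations, and integrate over $t$. By (2) and Tonelli's theorem,
$$\mathbb E\,\phi(W)\le\Upsilon_\varepsilon^2\,\mathbb E\,\phi(Z).$$
By (3), this is the claim. ∎

The familiar example of randomized response shows that the constant cannot be lowered.

**Example 1.** Let $(X,Y)\sim\mathsf{DSBS}(\rho)$, meaning that $X$ and $Y$ are uniform on $\{-1,+1\}$ with $\mathbb E[XY]=\rho$. If $Q$ has mean $\delta\neq0$, then $Z=\delta X$ and $W=\rho\delta Y$. Since $\phi(z)=z^2/2+O(|z|^3)$, the ratio of divergences tends to $\rho^2$ as $\delta\to0$. Hence $s(X;Y)\ge\rho^2$. For $\rho=\Upsilon_\varepsilon$, the channel flips its input with probability $1/(1+e^\varepsilon)$ and is ε-LDP, so $s(X;Y)=\Upsilon_\varepsilon^2$.

**Remark 1.** Wielandt's inequality [16, Section 7.4] states that
$$\langle Tu,v\rangle^2\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\langle Tu,u\rangle\langle Tv,v\rangle$$
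for orthogonal real vectors $u,v$ and a positive definite $T$ with condition number at most $\kappa$. On finite alphabets, the outer inequality in (4) is a special case. Take $R=(1-t)P+tQ$, let $T$ be multiplication by $\mathsf K(y|\cdot)$ on $L^2(R)$, and put $u=(Q-P)/R$ and $v=1$.

**Remark 2.** The $\chi^2$ and Hellinger bounds of [5] follow in the same way. For $\chi^2$, take expectations in (4) at $t=0$. For squared Hellinger distance, write $(\sqrt{1+z}-1)^2=z^2/w(z)$, where $w(z)=2+z+2\sqrt{1+z}$ is positive and concave. Apply Cauchy–Schwarz with $w(Z)$ in place of $1+tZ$, and use $\mathbb E[w(Z)|Y]\le w(W)$. This gives $\mathbb E[W^2/w(W)]\le\Upsilon_\varepsilon^2\,\mathbb E[Z^2/w(Z)]$.

The simulation result follows by tensorization, data processing, and a limiting argument. These steps are standard (see [3, 8]), and we claim no simplification of them.

**Proposition 1** ([4, Proposition 1]). *Let the alphabets be standard Borel and let $\mathsf K$ be ε-LDP. If $P\otimes\mathsf K$ simulates $P_{UV}$, then $s(U;V)\le\Upsilon_\varepsilon^2$.*

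*Proof.* Fix a bounded measurable $g\ge0$ with $\mathbb Eg(U)>0$, and take $n$ large enough that $\mathbb Eg(U_n)>0$. Let $Q$ be the law of $(U_n,X^n,Y^n,V_n)$ reweighted by $g(U_n)/\mathbb Eg(U_n)$. By the Markov property, this reweighting preserves the channels $U_n\to X^n\to Y^n\to V_n$. With expectations under $Q$,
$$\begin{aligned}
D(Q_{V_n}\|P_{V_n})&\le D(Q_{Y^n}\|P_{Y^n})=\sum_{i=1}^n\mathbb E\,D(Q_{X_i|Y^{i-1}}\mathsf K\,\|\,P\mathsf K)\\
&\le\Upsilon_\varepsilon^2\sum_{i=1}^n\mathbb E\,D(Q_{X_i|Y^{i-1}}\|P)\le\Upsilon_\varepsilon^2\sum_{i=1}^n\mathbb E\,D(Q_{X_i|X^{i-1}}\|P)\\
&=\Upsilon_\varepsilon^2\,D(Q_{X^n}\|P_{X^n})\le\Upsilon_\varepsilon^2\,D(Q_{U_n}\|P_{U_n}).
\end{aligned}$$
The first and last lines use data processing and the chain rule. The middle line uses Theorem 1, followed by convexity and the Markov chain $Y^{i-1}-X^{i-1}-X_i$.

Let $Q^g_{UV}$ be $P_{UV}$ reweighted by $g(U)/\mathbb Eg(U)$. As $n\to\infty$, we have $Q_{U_nV_n}\to Q^g_{UV}$ in total variation. The last divergence above converges to $D(Q^g_U\|P_U)$ because $g$ and $g\log g$ are bounded. Joint lower semicontinuity of $D$ then gives
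$$D(Q^g_V\|P_V)\le\Upsilon_\varepsilon^2\,D(Q^g_U\|P_U).$$
For an unbounded density $g$ of finite divergence, apply this to $\min\{g,M\}$ and let $M\to\infty$. Use lower semicontinuity on the left and dominated convergence on the right. ∎

**Corollary 1** ([4, Corollary 1]). *Under the assumptions of Proposition 1, if $P\otimes\mathsf K$ simulates $\mathsf{DSBS}(\rho)$, then $|\rho|\le\Upsilon_\varepsilon$.*

*Proof.* Example 1 and Proposition 1 give $\rho^2\le s(U;V)\le\Upsilon_\varepsilon^2$. ∎

## IV. The Operational Interpretation of Local Differential Privacy

In [4, Lemma 1], the benefit of observing $Y$ when reconstructing a function of $X$ is bounded through maximal correlation. Our Lemma 1 gives such bounds directly.

**Proposition 2.** *Let $X$ and $Y$ be the input and output of an ε-LDP mechanism, and let $S=f(X)$ for a measurable $f$.*

*(i) If $S$ takes countably many values, with probabilities $p_a$, then every guess $g(Y)$ satisfies*
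$$\Pr(g(Y)=S)\le\max_ap_a+\Upsilon_\varepsilon\Big(1-\sum_ap_a^2\Big).$$

*(ii) If $S$ is real and square-integrable, then every estimate $g(Y)$ satisfies*
$$\mathbb E[(S-g(Y))^2]\ge(1-\Upsilon_\varepsilon^2)\,\mathsf{var}(S).$$

*Proof.* (i) Put $Z_a=\mathbf 1\{S=a\}-p_a$ and $W_a=\mathbb E[Z_a|Y]$. Since $W_a$ has mean zero, Lemma 1 gives
$$\mathbb E(W_a)_+=\tfrac12\mathbb E|W_a|\le\tfrac12\Upsilon_\varepsilon\mathbb E|Z_a|=\Upsilon_\varepsilon\,p_a(1-p_a).$$
The claim now follows from
$$\Pr(g(Y)=S)=\sum_a\mathbb E\big[(p_a+W_a)\mathbf 1\{g(Y)=a\}\big]\le\max_ap_a+\sum_a\mathbb E(W_a)_+.$$

(ii) Put $Z=S-\mathbb ES$ and $W=\mathbb E[Z|Y]$. The least mean-squared error is $\mathbb EZ^2-\mathbb EW^2$. Lemma 1 and Jensen's inequality give $\mathbb EW^2\le\Upsilon_\varepsilon^2\,\mathbb EZ^2$. ∎
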